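\documentclass[12pt]{article}
\usepackage{times,amsmath,amsfonts,amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\Q}{{\rm Q}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\MSPE}{{\rm MSPE}}
\newcommand{\mspe}{{\rm mspe}}
\newcommand{\f}{{\rm f}}
\begin{document}

\begin{center}
{\bfseries\Large When Does Ignoring Model Selection Understate\\
the Mean Squared Prediction Error?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
After a small area model has been chosen by an information criterion,
the mean squared prediction error (MSPE) is usually reported as if the
model had been fixed in advance. This naive estimator is widely believed
to be too small. We determine when the belief is correct in the
Fay-Herriot model with known variances. For nested candidate models, and
more generally for tree-structured ones, it is correct in every area, at
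every sample size and parameter value. This follows from an exact formula
for the covariance matrix of the post-selection estimator. Nested families
are the only ones for which the covariance inequality holds under all
penalties. Under all-subsets BIC the naive estimator can be too large by
an arbitrary factor, and we find the sharp bound on the overstatement.
The exact formula also yields a positive, closed-form MSPE estimator for
tree-structured selection. It is second-order unbiased at each fixed
parameter, also when the random effect variance is estimated from the
full model.

\vskip5pt\noindent{\sl Key Words.} AIC, BIC, Fay-Herriot model, log-MSPE,
model selection, nested models, second-order unbiasedness, small area
estimation.
\end{quotation}

\section{Introduction}

In small area estimation the same data are often used to choose the
covariates, to predict the area means, and to assess the predictions.
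Jiang, Lahiri and Nguyen (2016; hereafter, JLN) developed a Monte-Carlo
jackknife, McJack, for the logarithm of the mean squared prediction error
(MSPE) of such a predictor. Jiang and Torabi (2020) later gave another
Monte-Carlo method for the MSPE. The baseline in the first experiment of
JLN is the {\it naive} estimator, which is the MSPE formula of the selected
model. They found that it underestimates, and they suggested that selection
can be expected to add variance.

Is this a theorem? The answer is not evident, because the naive estimator
is itself random, and because selection changes the distribution of the
fitted coefficients within each model. Moreover, an MSPE belongs to a
particular area. A statement about all areas and designs is therefore an
inequality between matrices, and the covariances between the selected
coefficients matter.

We answer the question for selection by penalized likelihood in the
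Fay-Herriot model with known variances, the setting of that experiment.
If the candidates are nested, the covariance matrix of the post-selection
estimator always dominates the expected naive covariance matrix. The same
holds for tree-structured candidates with additive penalties (Theorem 1).
For every family that is not nested, some penalty violates the inequality
(Theorem 2). The violation can be large for a standard procedure, namely
all-subsets BIC, and it obeys a sharp bound (Theorem 3).

Without random effects, the results are simplest on the logarithmic scale
advocated by JLN. Measure the gain from selection by the reduction in
log-MSPE relative to the full model. With nested candidates, the true gain
is at most the gain indicated by the mean of the naive estimator. With
arbitrary candidates it is at most twice that gain, and the factor two
cannot be lowered.

The closest earlier result is the exact risk of the preliminary test
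estimator (Bock, Yancey and Judge 1973; Judge and Bock 1978). The case of
two nested models can be deduced from their formulas, and we use their
chi-square identities. The new step is to evaluate the cross terms for any
number of models and to show that they form a nonnegative definite matrix.
P\"otscher (1991) and Zhang (1992) studied nested selection in large
samples at a fixed parameter. Such limits can misrepresent finite samples
(Leeb and P\"otscher 2005). Kabaila and Leeb (2006) studied the worst-case
coverage of naive intervals, and Hong, Kuffner and Martin (2018) showed
that overfitting depresses the estimate of the error variance.

For arbitrary candidates, Tibshirani and Rosset (2019), building on
Mikkelsen and Hansen (2018), proved that the search adds a nonnegative
number of degrees of freedom. That result concerns the summed covariances
between fitted values and observations. Its argument, applied to one
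direction at a time, gives the lower bound in Theorem 3. Our example shows
that nothing stronger follows for the variance of a fitted value. To our
knowledge, the matrix inequality for several models, its converse, and the
sharp bound are new.

Section 2 reduces the problem to a canonical form. Section 3 states the
results, including an extension to an estimated random effect variance.
Section 4 revisits the experiment of JLN, and Section 5 contains some
discussion. All proofs are in Section 6.

\section{The naive estimator, and two observations}

Consider the Fay-Herriot model
\begin{equation}
y_i=\theta_i+e_i,\qquad \theta_i=x_i'\beta+\sqrt{A}\,\xi_i,\qquad
i=1,\dots,m,
\end{equation}
with independent $\xi_i\sim N(0,1)$ and $e_i\sim N(0,D_i)$. The $D_i>0$ are
known, and so is $A\geq0$ until Subsection 3.3. The matrix
$X=(x_i')_{1\leq i\leq m}$ has full column rank $p$. Write
$V={\rm diag}(A+D_i)$, $B_i=D_i/(A+D_i)$ and $g_{1i}=AB_i$.

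A candidate model, $M$, is a linear subspace of $\mathbb{R}^p$, such as the
set of coefficient vectors with specified zero components. There are
finitely many distinct candidates, and the full model is
$M_\f=\mathbb{R}^p$. Let $\hat\beta_M$ be the generalized least squares
estimator under $M$, and $\Sigma_M$ its covariance matrix. The selected
model, $\hat M$, minimizes
\begin{equation}\label{crit}
C(M)=(y-X\hat\beta_M)'V^{-1}(y-X\hat\beta_M)+\lambda(M).
\end{equation}
AIC and BIC have $\lambda(M)=2\dim(M)$ and $\lambda(M)=\dim(M)\log m$,
respectively. The predictor is
$\hat\theta_i=(1-B_i)y_i+B_ix_i'\hat\beta_{\hat M}$, and
$\MSPE_i=\E(\hat\theta_i-\theta_i)^2$. The naive estimator is
$\mspe_i=\mspe_i(\hat M)$, where
\[
\mspe_i(M)=g_{1i}+B_i^2x_i'\Sigma_Mx_i .
\]

(I) {\it The problem is one about projections of a normal vector.} Let
$\hat\beta_\f$ be the full-model estimator, $\Sigma=(X'V^{-1}X)^{-1}$, and
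\[
z=\Sigma^{-1/2}\hat\beta_\f,\qquad \mu=\Sigma^{-1/2}\beta,\qquad
v_i=B_i\Sigma^{1/2}x_i .
\]
Then $\varepsilon=z-\mu\sim N(0,I_p)$. Let $P_M$ be the orthogonal
projection onto $L_M=\Sigma^{-1/2}M$. We have
$\hat\beta_M=\Sigma^{1/2}P_Mz$, and $\hat M$ maximizes
$|P_Mz|^2-\lambda(M)$. Ties have probability zero, because distinct
subspaces give distinct quadratic forms. Put $\hat P=P_{\hat M}$ and
$\hat\mu=\hat Pz$. The best predictor
$\E(\theta_i|y)=(1-B_i)y_i+B_ix_i'\beta$ has MSPE $g_{1i}$, and its error is
orthogonal to all functions of $y$. Hence
\[
\MSPE_i=g_{1i}+R_i,\qquad \E(\mspe_i)=g_{1i}+N_i,\qquad
\mspe_i(M_\f)=g_{1i}+F_i,
\]
where
\begin{equation}\label{RNF}
R_i=\E\{v_i'(\hat\mu-\mu)\}^2\geq v_i'\Var(\hat\mu)v_i,\qquad
N_i=v_i'\E(\hat P)v_i,\qquad F_i=|v_i|^2 .
\end{equation}
Let $\succeq$ denote the nonnegative definite ordering. The statement that
selection adds variance is
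\begin{equation}\label{adds}
\Var(\hat\mu)\succeq\E(\hat P),\qquad\mbox{equivalently,}\qquad
\Var(\hat\beta_{\hat M})\succeq\E(\Sigma_{\hat M}).
\end{equation}

(II) {\it Every direction can be that of an area.} Given a positive
definite $\Sigma$ and an $m\times p$ matrix $O$ with orthonormal columns,
the design $X=V^{1/2}O\Sigma^{-1/2}$ has $X'V^{-1}X=\Sigma^{-1}$. Its $v_i'$
is a positive multiple of the $i$th row of $O$. Let $q_1,\dots,q_p$ be an
orthonormal basis of $\mathbb{R}^p$. Split the areas into $p$ nonempty
groups with normalized indicator vectors $f_1,\dots,f_p$, and take
$O=\sum_lf_lq_l'$. Then every area in the first group has $v_i$ proportional
to $q_1$, which was arbitrary.

\section{The effect of selection on the MSPE}

\subsection{Nested and tree-structured candidates}

Let $1,\dots,J$ be the nodes of a rooted forest. We count each node among
its own ancestors, and call a set of nodes {\it closed} if it contains the
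ancestors of all its members. The selection problem is
{\it tree-structured} if there are mutually orthogonal subspaces
$H_0,H_1,\dots,H_J$ of $\mathbb{R}^p$, with $H_j\neq\{0\}$ for $j\geq1$, such
that the spaces $L_M$ and their penalties are
\[
H_0\oplus\bigoplus_{j\in S}H_j\qquad\mbox{and}\qquad
\lambda_0+\sum_{j\in S}\lambda_j,\qquad S\ \mbox{closed}.
\]
We identify a candidate with its set $S$, and write $\hat S$ for the
selected set. There are three main examples.

(a) Any nested sequence $M_0\subset\cdots\subset M_J$, with any design and
any penalty. The forest is a path, and $H_j$ is the orthogonal complement
of $L_{M_{j-1}}$ in $L_{M_j}$.

(b) All-subsets AIC or BIC with $X'V^{-1}X$ diagonal. Every node is a root.

(c) Choosing by AIC or BIC how far to subdivide a geographic hierarchy,
with one mean for each undivided unit. A node is a unit that may be
split. Its space consists of the weighted contrasts among its subunits.
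These spaces are orthogonal for all values of $A$ and the $D_i$.

For each node, define
\begin{equation}
d_j=\frac12\Big\{\min_{S\ni j}C(S)-\min_SC(S)\Big\},\qquad
\omega_j=e^{-d_j},
\end{equation}
where the minima are over closed sets. Thus $\omega_j=1$ if $j\in\hat S$,
and $0<\omega_j\leq1$ in all cases. Let $d_{jk}$ be the value of $d_l$ at the
deepest common ancestor $l$ of $j$ and $k$, with $d_{jk}=0$ if there is none.
Let $\Pi_j$ be the projection onto $H_j$, let $\mu_j=\Pi_j\mu$, and put
\begin{equation}\label{star}
P^*=\Pi_0+\sum_{j=1}^J\omega_j\Pi_j,\qquad \mspe_i^*=g_{1i}+v_i'P^*v_i .
\end{equation}
Note that $\hat P\preceq P^*\preceq I_p$. In the nested case,
\[
\mspe_i^*=\mspe_i(M_0)+\sum_{j=1}^J\omega_j
\{\mspe_i(M_j)-\mspe_i(M_{j-1})\}.
\]

{\bf Theorem 1.} Suppose that the problem is tree-structured, and let
$\kappa(t)=(1+t)e^t-1$. For every $\beta$,
\begin{equation}\label{exact}
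\Var(\hat\mu)=\E(P^*)
+\sum_{j,k=1}^J\E\{\omega_j\omega_k\kappa(d_{jk})\}\mu_j\mu_k'
+\Var\Big(\sum_{j=1}^J\omega_j\mu_j\Big),
\end{equation}
and the last two terms are nonnegative definite. In particular,
(\ref{adds}) holds. Furthermore, for every area,
\begin{equation}\label{chain}
\E(\mspe_i)\leq\E(\mspe_i^*)\leq\MSPE_i\leq
\E(\mspe_i^*)+2F_i|\mu|^2\,\Pp(\beta\notin\hat M).
\end{equation}
The first inequality is strict if $\lambda_1,\dots,\lambda_J>0$ and
$\Pi_jv_i\neq0$ for some $j\geq1$.

\vspace{2mm}

By Jensen's inequality, we also have
$\E\{\log(\mspe_i)\}\leq\log(\MSPE_i)$. This is the underestimation that JLN
observed.

By (\ref{chain}), $\mspe_i^*$ is never more biased than the naive estimator.
It accounts for overfitting exactly, and its remaining bias is controlled
by the probability of underfitting. If $\beta$ lies in the smallest
candidate, it is exactly unbiased for every $m$ and every penalty.
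Exponentiated criterion differences are familiar as model averaging weights
(Buckland, Burnham and Augustin 1997). Here they appear without
normalization, as exact conditional probabilities.

\subsection{Arbitrary candidates}

A branching tree requires an additive penalty. If the penalty is left free,
only nested families remain.

\vspace{2mm}

{\bf Theorem 2.} Fix the design and the candidates. Then (\ref{adds}) holds
for all $\beta$ and all penalties if and only if the candidates are nested.
If two candidates are not nested and do not span $\mathbb{R}^p$, then even
$\E\{(\hat\mu-\mu)(\hat\mu-\mu)'\}\succeq\E(\hat P)$ fails for some $\beta$
and some penalty.

\vspace{2mm}

The next result gives the extent of the failure, and shows that BIC
approaches the worst case.

\vspace{2mm}

{\bf Theorem 3.} (i) For any candidates, any penalty, any $\beta$, and any
area with $x_i\neq0$,
\begin{equation}\label{square}
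R_i/F_i\geq(N_i/F_i)^2 .
\end{equation}
(ii) Fix $A\geq0$, a bounded sequence of $D_i>0$, and
$a,\alpha,\eta\in(0,1)$. There is a fixed $p$, and for all large $m$ a design
and a coefficient vector, with the following properties. The covariates are
uniformly bounded, and $m^{-1}X'V^{-1}X$ is a fixed positive definite matrix.
Under all-subsets BIC, uniformly over $i\leq\alpha m$,
\[
\Pp(\mspe_i=g_{1i}+aF_i)\rightarrow1,\qquad N_i/F_i\rightarrow a,\qquad
\limsup_{m\rightarrow\infty}R_i/F_i\leq a^2+\eta .
\]
(iii) There is such a sequence of designs with $p=4$ for which
$\lim R_i/N_i<1$, $i\leq\alpha m$, under all-subsets BIC.

\vspace{2mm}

When $A=0$, part (ii) shows that the naive estimator can exceed the true
MSPE by any prescribed factor, with probability tending to one, in any
prescribed proportion $\alpha<1$ of the areas. Taking logarithms in
(\ref{square}) gives the factor two mentioned in Section 1. For any $A$,
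maximizing $a-a^2$ shows that
\[
\E(\mspe_i)-\MSPE_i\leq F_i/4,
\]
and that the constant $1/4$ is best possible.

\subsection{Estimated random effect variance}

Now let $A$ be unknown. Let $H=X(X'X)^{-1}X'$ and $D={\rm diag}(D_i)$. The
Prasad-Rao estimator under the full model is
\[
\hat A=\max\left[0,\ \frac{y'(I_m-H)y-{\rm tr}\{(I_m-H)D\}}{m-p}\right].
\]
Substitute $\hat A$ for $A$ in (\ref{crit}), in the predictor, and in
$\mspe_i$ and $\mspe_i^*$. To each of the two MSPE estimators, add the usual
term $2g_{3i}(\hat A)$, where
\[
g_{3i}(A)=\frac{2D_i^2}{m^2(A+D_i)^3}\sum_{l=1}^m(A+D_l)^2 .
\]
Both estimators are then strictly positive. We assume the following.

{\it B1.} $A>0$ and $p$ are fixed. There are constants $0<c_1<c_2$ such that
$c_1\leq D_i\leq c_2$, $|x_i|\leq c_2$ and $m^{-1}X'X\succeq c_1I_p$.

{\it B2.} The candidates do not depend on $m$ and include $M_\f$. The problem
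is tree-structured for every value of the random effect variance, as it is
for nested candidates.

{\it B3.} $\Lambda=\max_M\lambda(M)-\min_M\lambda(M)=o(\sqrt m)$, as for AIC
and BIC.

\vspace{2mm}

{\bf Theorem 4.} Under {\it B1}--{\it B3}, for a fixed $i$ and uniformly over
$\beta\in\mathbb{R}^p$,
\[
\E(\mspe_i)\leq\E(\mspe_i^*)\leq\MSPE_i+o(m^{-1}).
\]
For each fixed $\beta$, we have $\E(\mspe_i^*)=\MSPE_i+o(m^{-1})$.

\vspace{2mm}

Thus, for these families, second-order unbiasedness and positivity are
available together without resampling. No bound on the derivatives of the
MSPE, such as assumption {\it A3} of JLN, is needed.

\section{A numerical demonstration}

Subsection 4.1 of JLN has $m=20$, $A=0$, and two models that differ by one
covariate, compared by BIC. Let $h=|\mu_1|$ be the standardized size of its
coefficient, $s_i=|\Pi_1v_i|^2$, and
$Q_\nu=\Pp\{\chi^2_\nu(h^2)>\log20\}$. Each of $\E(\mspe_i)$, $\E(\mspe_i^*)$
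and $\MSPE_i$ equals $\mspe_i(M_0)$ plus a multiple of $s_i$. The multipliers
follow from (\ref{JB}) and (\ref{one}) below.

\begin{center}
\begin{tabular}{ll|ccccc}
&Multiplier&$h=0$&$h=1$&$h=2$&$h=3$&$h=5$\\ \hline
$\E(\mspe_i)$&$Q_1$&0.08&0.24&0.61&0.90&1.00\\
$\E(\mspe_i^*)$&$Q_3$&0.39&0.53&0.80&0.96&1.00\\
$\MSPE_i$&$Q_3+h^2(1-2Q_3+Q_5)$&0.39&1.25&2.08&1.59&1.01
\end{tabular}
\end{center}

JLN tabulate simulation results for $h=0$. In their area 8,
$\mspe_i(M_0)=0.1$ and the reported log-MSPE is $-1.55$, which implies
$s_i\approx0.29$. The expected naive log-MSPE is then
$\log(0.1)+Q_1\log(1+10s_i)\approx-2.19$, against their simulated $-2.20$.
In this scenario $\mspe_i^*$ is exactly unbiased for the MSPE in all 20 areas.
The table also shows that a substantial bias remains at intermediate $h$,
that is, for coefficients of order $m^{-1/2}$. The second assertion of
Theorem 4 is not uniform in $\beta$.

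\section{Discussion}

The two kinds of behavior have a common explanation. In a tree, stronger
evidence for one block of covariates can only help another block to enter,
and the help passes through their common ancestors. This produces the
nonnegative definite cross terms in (\ref{exact}). In the examples for
Theorems 2 and 3, covariates compete for a single place in the model. The
winning coefficient then behaves like a maximum of normal variables, which
is less variable than any one of them.

Our results do not cover procedures that re-estimate $A$ under each
candidate, or that test for the presence of the random effects. We also do
not know whether the trace of (\ref{adds}) holds for all families. It would
give underestimation for a suitably weighted sum over the areas.

\section{Proofs}

\subsection{Proof of Theorem 1}

Let $z_j=\Pi_jz$ and $U=(|z_1|^2,\dots,|z_J|^2)$. The $z_j$ are independent.
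The selected set $\hat S=\hat S(U)$ maximizes
$\gamma(S)=\sum_{j\in S}(U_j-\lambda_j)/2$ over closed sets, and
$\hat\mu=z_0+\sum_{j=1}^Jz_j1_{(j\in\hat S)}$.

{\it Step 1: chi-square identities.} Let $Z\sim N(\nu,I)$, let $\phi$ be
bounded and measurable, and let $W,W'$ be standard exponential variables,
independent of each other and of everything else. Then (Judge and Bock 1978)
\begin{equation}\label{JB}
\begin{split}
\E\{Z\phi(|Z|^2)\}&=\nu\,\E\phi(|Z|^2+2W),\\
\E\{ZZ'\phi(|Z|^2)\}&=I\,\E\phi(|Z|^2+2W)+\nu\nu'\,\E\phi(|Z|^2+2W+2W').
\end{split}
\end{equation}
Indeed, by uniqueness of Laplace transforms it suffices to take
$\phi(u)=e^{-su}$, $s>0$. Tilting by this function turns the law of $Z$ into
$N\{\nu/(1+2s),I/(1+2s)\}$, and $\E(e^{-2sW})=1/(1+2s)$, which gives
(\ref{JB}).

Let $\iota_j$ be the $j$th coordinate vector of $\mathbb{R}^J$. Apply
(\ref{JB}) to one block at a time, conditionally on the others. For all
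$j,k\geq1$, we obtain
\begin{align}
\E\{z_j1_{(j\in\hat S)}\}&=\mu_j\,\Pp\{j\in\hat S(U+2W\iota_j)\},
\label{m1}\\
\E\{z_jz_k'1_{(j,k\in\hat S)}\}&=1_{(j=k)}\Pi_j\,
\Pp\{j\in\hat S(U+2W\iota_j)\}\nonumber\\
&\quad+\mu_j\mu_k'\,\Pp\{j,k\in\hat S(U+2W\iota_j+2W'\iota_k)\}.\label{m2}
\end{align}
The arguments of $\hat S$ have densities, so all maximizers are almost
surely unique.

{\it Step 2: the cost of forcing nodes into the model.} Fix $U$. For a set
$T$ of nodes, let $\bar T$ be the set of all their ancestors, and
\[
d(T)=\max_S\gamma(S)-\max_{S\supset T}\gamma(S).
\]
Thus $d_j=d(\{j\})$. Starting from the leaves, define
\[
t_j=(U_j-\lambda_j)/2+\sum_{l\ {\rm child\ of}\ j}t_l^+,\qquad
t^{\pm}=\max(\pm t,0).
\]
For closed $S$, let $\partial S$ consist of the nodes outside $S$ that are
roots or have their parent in $S$. The roots and the children of members of
$S$ together make up $S\cup\partial S$. Summing the recursion over $S$
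therefore gives
\[
\gamma(S)=\sum_{l\ {\rm root}}t_l^+-\sum_{l\in S}t_l^-
-\sum_{l\in\partial S}t_l^+ .
\]
If $S\supset T$, the two subtracted sums total at least
$\sum_{l\in\bar T}t_l^-$. Equality is reached by starting from $\bar T$ and
adding boundary nodes with $t_l>0$ until none is left. Applying this to $T$
and to the empty set, we get $d(T)=\sum_{l\in\bar T}t_l^-$. Consequently,
\begin{equation}\label{tree}
d_{jk}=\sum_{l\in\overline{\{j\}}\cap\overline{\{k\}}}t_l^-,\qquad
d(\{j,k\})=d_j+d_k-d_{jk},\qquad 0\leq d_{jk}\leq\min(d_j,d_k).
\end{equation}

{\it Step 3: the selection probabilities.} Adding $2W$ to $U_j$ raises
$\gamma(S)$ by $W$ when $j\in S$. Apart from ties, $j$ is then selected
exactly when $W\geq d_j$. Thus
\begin{equation}\label{one}
\Pp\{j\in\hat S(U+2W\iota_j)\,|\,U\}=\omega_j .
\end{equation}
Next let $j\neq k$, and add $2W$ to $U_j$ and $2W'$ to $U_k$. As
$W,W'\geq0$, the new maximal score exceeds the old one by
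\[
\max\{0,\ W-d_j,\ W'-d_k,\ W+W'-d(\{j,k\})\}.
\]
The last entry corresponds to the best set that contains both nodes. By
(\ref{tree}), it is the largest entry exactly when
\[
W\geq d_j-d_{jk},\qquad W'\geq d_k-d_{jk},\qquad W+W'\geq d_j+d_k-d_{jk}.
\]
The first two conditions have probability $\omega_j\omega_ke^{2d_{jk}}$.
Given them, the two overshoots are independent standard exponentials, and
the third condition says that their sum is at least $d_{jk}$. This has
probability $(1+d_{jk})e^{-d_{jk}}$. Hence
\begin{equation}\label{two}
\Pp\{j,k\in\hat S(U+2W\iota_j+2W'\iota_k)\,|\,U\}
=\omega_j\omega_k\{1+\kappa(d_{jk})\}.
\end{equation}
For $j=k$ the left side is $\Pp(W+W'\geq d_j\,|\,U)=(1+d_j)e^{-d_j}$, so
(\ref{two}) holds in that case too.

Substitute (\ref{one}) and (\ref{two}) into (\ref{m1}) and (\ref{m2}). The
vector $\hat\mu-z_0$ has mean $\E(\sum_j\omega_j\mu_j)$ and second moment
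matrix
\[
\sum_j\E(\omega_j)\Pi_j
+\sum_{j,k}\E[\omega_j\omega_k\{1+\kappa(d_{jk})\}]\mu_j\mu_k' .
\]
It is independent of $z_0$, whose covariance matrix is $\Pi_0$. This proves
(\ref{exact}).

{\it Step 4: positivity.} By (\ref{tree}), the matrix $(d_{jk})$ equals
$\sum_lt_l^-a_la_l'$, where $a_l$ is the indicator vector of the nodes that
have $l$ as an ancestor. It is therefore nonnegative definite. So are its
entrywise powers, by the Schur product theorem. Since
$\kappa(t)=\sum_{n\geq1}(n+1)t^n/n!$, the matrix $K$ with entries
$K_{jk}=\omega_j\omega_k\kappa(d_{jk})$ is nonnegative definite for every
$U$. For any $v$, put $b=(v'\mu_j)_{1\leq j\leq J}$. The quadratic form of
the middle term of (\ref{exact}) at $v$ is $\E(b'Kb)\geq0$. Together with
$P^*\succeq\hat P$, this proves (\ref{adds}) and the first two inequalities
in (\ref{chain}).

If $\lambda_1,\dots,\lambda_J>0$, then $\hat S$ is empty with positive
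probability. On that event
$v_i'(P^*-\hat P)v_i=\sum_{j\geq1}\omega_j|\Pi_jv_i|^2$, which gives the
claim on strictness.

Finally, take $v=v_i$ and let $b_*=v_i'(\mu-\sum_{j=0}^J\mu_j)$. Adding the
squared bias to (\ref{exact}) gives
\[
\MSPE_i-\E(\mspe_i^*)
=\E\Big[b'Kb+\Big\{b_*+\sum_{j=1}^J(1-\omega_j)b_j\Big\}^2\Big].
\]
Suppose that $\beta\in\hat M$. Then $b_*=0$, $b_j=0$ for $j\notin\hat S$, and
$d_j=d_{jk}=0$ for $j,k\in\hat S$, so the integrand vanishes. In all cases,
$0\leq K_{jk}\leq1$ by (\ref{two}), and $|b_*|+\sum_j|b_j|\leq|v_i||\mu|$ by
the Cauchy-Schwarz inequality. So the integrand is at most $2F_i|\mu|^2$.
This proves the last inequality in (\ref{chain}).

\subsection{Proof of Theorem 2}

Sufficiency is contained in Theorem 1. For necessity, let $L_1,L_2$ be two
candidate spaces, neither containing the other, with projections $P_1,P_2$.
We claim that there are unit vectors $n_l\in L_l$ and a $c\in[0,1)$ such that
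\[
P_2n_1=cn_2,\qquad P_1n_2=cn_1 .
\]
The operators $P_1P_2$ on $L_1$ and $P_2P_1$ on $L_2$ are symmetric, with
eigenvalues in $[0,1]$, and neither is the identity. If one of them, say the
first, has an eigenvalue $c^2\in(0,1)$, take a unit eigenvector $n_1$ and
$n_2=P_2n_1/c$. Otherwise both have the eigenvalue zero, and we take $c=0$,
$n_1\in L_1\cap L_2^\perp$ and $n_2\in L_2\cap L_1^\perp$. In both cases
$n_1'n_2=c$.

Let $v=(n_1+n_2)/(1+c)$, so that $P_lv=n_l$, and let $\mu=hv$. First suppose
that only $L_1$ and $L_2$ compete, with equal penalties. Then $v'\hat Pv=1$,
and
\[
|P_lz|^2=h^2+2hn_l'\varepsilon+|P_l\varepsilon|^2,\qquad
v'P_lz=h+n_l'\varepsilon .
\]
As $h\rightarrow\infty$, the variable $v'\hat\mu-h$ converges almost surely
to $\max_ln_l'\varepsilon$, and it is bounded in absolute value by
$|\varepsilon|$. The maximum is the sum of the independent variables
$(n_1+n_2)'\varepsilon/2$ and $|(n_1-n_2)'\varepsilon|/2$. Thus
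\begin{equation}\label{max2}
\Var(v'\hat\mu)\rightarrow\frac{1+c}2+\frac{1-c}2\Big(1-\frac2\pi\Big)
=1-\frac{1-c}{\pi}<1 .
\end{equation}
Fix $h$ so large that $\Var(v'\hat\mu)<1$.

If $L_1+L_2\neq\mathbb{R}^p$, take a unit vector $q$ orthogonal to both
spaces, and replace $v$ by $v+q$ and $\mu$ by $\mu+sq$. This changes neither
$v'\hat\mu$ nor $v'\hat Pv$, and it adds $s$ to $v'\mu$. Choose $s$ to make
the bias zero. Then $\E\{v'(\hat\mu-\mu)\}^2<1$.

Now restore the other candidates, and let their penalties tend to infinity.
The selection rule converges almost surely to the two-model rule. Since
$|\hat\mu|\leq|z|$, dominated convergence preserves the strict inequalities
for sufficiently large finite penalties.

\subsection{Proof of Theorem 3}

(i) Let $u=v_i/|v_i|$ and $s=u'\varepsilon$, and condition on
$\varepsilon-su$. Regard
\[
\psi(s)=\max_M\{|P_Mz|^2-\lambda(M)\}/2
\]
as a function of $s$. It is a maximum of finitely many quadratics. Hence it
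is piecewise quadratic, and its derivative has finitely many jumps, of sizes
$\Delta_l\geq0$ at points $s_l$. Where the maximizer is unique,
$\psi'(s)=u'\hat\mu$ and $\psi''(s)=u'\hat Pu$. Let $\varphi$ be the standard
normal density. Integration by parts on each piece gives
\[
\int s\psi'(s)\varphi(s)\,ds
=\int\psi''(s)\varphi(s)\,ds+\sum_l\Delta_l\varphi(s_l).
\]
Removing the conditioning, we get
${\rm cov}(u'\hat\mu,u'\varepsilon)\geq\E(u'\hat Pu)=N_i/F_i$. By the
Cauchy-Schwarz inequality, $\Var(u'\hat\mu)\geq(N_i/F_i)^2$, and
(\ref{square}) follows from (\ref{RNF}).

(ii) Take an integer $n>1/a$, and define $\rho\in(0,1)$ by
$a=\rho+(1-\rho)/n$. Let $p=2n$. Let $G$ be block diagonal with two
$n\times n$ blocks, each having diagonal entries $1$ and off-diagonal
entries $\rho$. Put $\Sigma=(mG)^{-1}$. The columns $w_1,\dots,w_p$ of
$G^{1/2}$ are unit vectors forming two mutually orthogonal groups. The space
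$L_M$ of a subset model is spanned by the corresponding $w_j$.

Let $u_1,u_2$ be the normalized sums of the two groups. Then
$w_j'u_l=\sqrt a$ for $j$ in group $l$. With $\lambda=\log m$, set
\[
\mu=h(u_1+u_2),\qquad h=\sqrt{(1+\rho)\lambda/a},\qquad
v=(u_1-u_2)/\sqrt2 .
\]
Take $\beta=\Sigma^{1/2}\mu$, and construct the design by observation (II)
with $q_1=v$. Put the first $\lceil\alpha m\rceil$ areas in the first group
of areas, and divide the rest as evenly as possible. The rows of $O$ are
$O(m^{-1/2})$, so the covariates are bounded. For $i\leq\alpha m$ we have
$v_i/|v_i|=v$.

The criterion is additive over the two groups of covariates. The two
selections are therefore independent, and $u_1'\hat\mu$ and $u_2'\hat\mu$
are independent and identically distributed. Since $v'\mu=0$, it follows that
\begin{equation}\label{sym}
R_i/F_i=\Var(u_1'\hat\mu),\qquad i\leq\alpha m .
\end{equation}
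If $M$ consists of $k\geq1$ covariates from one group, then
\[
\frac{|P_M\mu|^2-\lambda k}{\lambda}=\frac{k(1+\rho)}{1+(k-1)\rho}-k .
\]
This equals $\rho>0$ for $k=1$, and it is at most zero for $k\geq2$. The
empty set has score zero. The vector $\mu/\sqrt\lambda$ does not depend on
$m$. By continuity, there is a constant $c>0$ such that, on the event
${\cal E}=\{|\varepsilon|\leq c\sqrt\lambda\}$, exactly one covariate is
selected from each group and all the $w_j'z=h\sqrt a+w_j'\varepsilon$ are
positive. On ${\cal E}$, the selected covariate is thus the one with the
largest $w_j'\varepsilon$ in its group, and
\[
v'\hat Pv=a,\qquad
u_1'\hat\mu-ah=\sqrt a\,\max_{1\leq j\leq n}w_j'\varepsilon .
\]
As $\Pp({\cal E})\rightarrow1$ and $0\leq v'\hat Pv\leq1$, the first two
claims follow.

Outside ${\cal E}$, we have $|u_1'\hat\mu-ah|\leq2h+|\varepsilon|$, which is
at most a constant multiple of $|\varepsilon|$. So dominated convergence
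applies in (\ref{sym}). The vector $(w_j'\varepsilon)_{j\leq n}$ has the law
of $(\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_j)_{j\leq n}$, with independent standard
normal $Z_0,\dots,Z_n$. Hence
\begin{equation}\label{lim}
R_i/F_i\rightarrow a\{\rho+(1-\rho)\sigma_n^2\}\leq a^2+\sigma_n^2,\qquad
\sigma_n^2=\Var\Big(\max_{1\leq j\leq n}Z_j\Big).
\end{equation}
It is well known that $\sigma_n^2=O(1/\log n)$ (e.g., Chatterjee 2014).
Choosing $n$ with $\sigma_n^2\leq\eta$ completes the proof of (ii).

(iii) Take $n=2$ and any $\rho\in(0,1)$ in this construction. As in
(\ref{max2}), $\sigma_2^2=1-1/\pi$. Then (\ref{lim}) gives
$R_i/N_i\rightarrow1-(1-\rho)/\pi$.

\subsection{Proof of Theorem 4}

Write $Y=O_*(a_m)$ if every moment of $|Y|/a_m$ is bounded uniformly in $m$
and $\beta$. The letter $c$ denotes positive constants. Let $\hat V$,
$\hat\Sigma$ and $\hat B_i$ be $V$, $\Sigma$ and $B_i$ evaluated at $\hat A$.
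In this proof the canonical quantities are also evaluated at $\hat A$:
\[
z=\hat\Sigma^{-1/2}\hat\beta_\f(\hat A),\qquad \mu=\hat\Sigma^{-1/2}\beta,
\qquad v=\hat B_i\hat\Sigma^{1/2}x_i .
\]
Then $\hat\mu$, $\hat P$ and $P^*$ are functions of $(z,\hat A)$. Let
$\hat\theta_{\f,i}$ be the full-model predictor, and
$\mspe_{\f,i}=\hat A\hat B_i+|v|^2+2g_{3i}(\hat A)$. We use the result of
Prasad and Rao (1990) that, under {\it B1},
\begin{equation}\label{PR}
\E(\mspe_{\f,i})=\E(\hat\theta_{\f,i}-\theta_i)^2+o(m^{-1}).
\end{equation}
Neither expectation depends on $\beta$.

{\it Step 1: a change of measure.} The residual vector
$r=y-X\hat\beta_\f(A)$ is centered normal, with covariance matrix at most
$V$, and it is independent of $\hat\beta_\f(A)$. The estimator $\hat A$ is an
even function of $r$. Before truncation, its error is a centered normal
quadratic form with variance $O(m^{-1})$. Therefore
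$\tau=\hat A-A=O_*(m^{-1/2})$. By {\it B1},
\begin{equation}\label{norms}
\|\hat\Sigma\|\leq\frac{c(1+|\tau|)}m,\qquad\|\hat\Sigma^{-1}\|\leq cm,\qquad
\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I_p\|\leq c|\tau| .
\end{equation}
In particular, $v=O_*(m^{-1/2})$. We have $X'V^{-1}r=0$ and
$\hat V^{-1}=V^{-1}-\tau V^{-2}+\tau^2V^{-2}\hat V^{-1}$. Also
$X'V^{-2}r=O_*(\sqrt m)$ and
$|X'V^{-2}\hat V^{-1}r|\leq c\sqrt m|r|=O_*(m)$. It follows that
\[
\delta=\hat\beta_\f(\hat A)-\hat\beta_\f(A)
=\hat\Sigma X'\hat V^{-1}r=O_*(m^{-1}).
\]

Let $\Pp$ denote the law of $(r,z)$. Given $r$, the vector $z-\mu$ is normal
with mean $\hat\Sigma^{-1/2}\delta=O_*(m^{-1/2})$ and covariance matrix
$\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. Let $\Q$ be the law with the
same marginal for $r$, under which $z-\mu$ is $N(0,I_p)$ given $r$.

For fixed $p$, the Hellinger distance between $N(\nu,\Gamma)$ and $N(0,I_p)$
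is at most $c(|\nu|+\|\Gamma-I_p\|)$. This follows from the Kullback-Leibler
formula if $\|\Gamma-I_p\|\leq1/2$, and it is trivial otherwise. Averaging
the squared distance over $r$ shows that $\Pp$ and $\Q$ are at Hellinger
distance $O(m^{-1/2})$. By the Cauchy-Schwarz inequality, for any function
$Y$ of $(r,z)$,
\begin{equation}\label{hell}
|\E_\Pp Y-\E_\Q Y|\leq cm^{-1/2}(\E_\Pp Y^2+\E_\Q Y^2)^{1/2}.
\end{equation}

{\it Step 2: comparison with the full model.} Put
$\zeta=\hat\theta_i-\hat\theta_{\f,i}=v'(\hat\mu-z)$. Since
$C(\hat M)\leq C(M_\f)$, we have $|\hat\mu-z|^2\leq\Lambda$, and so
$|\zeta|\leq|v|\sqrt\Lambda$. Furthermore, $|B_i-\hat B_i|\leq c|\tau|$, and
\begin{align*}
\hat\theta_{\f,i}-\E(\theta_i|y)
&=v'(z-\mu)+(B_i-\hat B_i)(y_i-x_i'\beta)\\
&=v'(z-\mu)+(B_i-\hat B_i)r_i+O_*(m^{-1}).
\end{align*}
Therefore
$\MSPE_i-\E(\hat\theta_{\f,i}-\theta_i)^2=\E_\Pp Y+O(\sqrt\Lambda\,m^{-3/2})$,
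where
\[
Y=\zeta^2+2\zeta v'(z-\mu)+2\zeta(B_i-\hat B_i)r_i .
\]
Under both laws, $Y=O_*\{(1+\Lambda)/m\}$. By (\ref{hell}) and {\it B3},
replacing $\E_\Pp Y$ by $\E_\Q Y$ costs $o(m^{-1})$.

Under $\Q$, the conditional mean of $\zeta$ given $r$ is a function of
$\hat A$, hence even in $r$. The last term of $Y$ thus has mean zero, by the
symmetry argument of Kackar and Harville (1984). The first two terms equal
$\{v'(\hat\mu-\mu)\}^2-\{v'(z-\mu)\}^2$. Thus
\[
\MSPE_i-\E(\hat\theta_{\f,i}-\theta_i)^2
=\E_\Q[\{v'(\hat\mu-\mu)\}^2-|v|^2]+o(m^{-1}).
\]
Similarly, (\ref{hell}) gives
$\E(\mspe_i^*)-\E(\mspe_{\f,i})=\E_\Q(v'P^*v-|v|^2)+O(m^{-3/2})$. Combining
these two relations with (\ref{PR}), we obtain, uniformly in $\beta$,
\begin{equation}\label{last}
\MSPE_i-\E(\mspe_i^*)=\E_\Q[\{v'(\hat\mu-\mu)\}^2-v'P^*v]+o(m^{-1}).
\end{equation}

{\it Step 3: application of Theorem 1.} Under $\Q$, conditionally on $r$, we
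are in the canonical problem of Section 2, and it is tree-structured by
{\it B2}. By (\ref{chain}), the expectation on the right side of
(\ref{last}) lies between $0$ and
$2\E_\Q\{|v|^2|\mu|^21_{(\beta\notin\hat M)}\}$. Since
$\mspe_i\leq\mspe_i^*$, the first assertion follows.

Now fix $\beta$. All moments of $|v|^2|\mu|^2$ are then bounded. The
candidates that do not contain $\beta$ are at a fixed positive distance from
it. By (\ref{norms}), the event $\beta\notin\hat M$ therefore implies
\[
\frac{cm}{1+|\tau|}\leq|\hat\mu-\mu|^2\leq2|z-\mu|^2+2\Lambda .
\]
By Markov's inequality and {\it B3}, this has $\Q$-probability $O(m^{-q})$
for every $q$. The Cauchy-Schwarz inequality then shows that the right side
of (\ref{last}) is $o(m^{-1})$, which is the second assertion.

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bock, M. E., Yancey, T. A. and Judge, G. G. (1973), The statistical
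consequences of preliminary test estimators in regression,
{\it J. Amer. Statist. Assoc.} 68, 109--116.
\item Buckland, S. T., Burnham, K. P. and Augustin, N. H. (1997), Model
selection: an integral part of inference, {\it Biometrics} 53, 603--618.
\item Chatterjee, S. (2014), {\it Superconcentration and Related Topics},
Springer.
\item Hong, L., Kuffner, T. A. and Martin, R. (2018), On overfitting and
post-selection uncertainty assessments, {\it Biometrika} 105, 221--224.
\item Jiang, J., Lahiri, P. and Nguyen, T. (2016), A unified Monte-Carlo
jackknife for small area estimation after model selection, arXiv:1602.05238.
\item Jiang, J. and Torabi, M. (2020), Sumca: simple, unified,
Monte-Carlo-assisted approach to second-order unbiased mean-squared
prediction error estimation, {\it J. Roy. Statist. Soc. B} 82, 467--485.
\item Judge, G. G. and Bock, M. E. (1978), {\it The Statistical Implications
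of Pre-Test and Stein-Rule Estimators in Econometrics}, North-Holland.
\item Kabaila, P. and Leeb, H. (2006), On the large-sample minimal coverage
probability of confidence intervals after model selection,
{\it J. Amer. Statist. Assoc.} 101, 619--629.
\item Kackar, R. N. and Harville, D. A. (1984), Approximations for standard
errors of estimators of fixed and random effects in mixed linear models,
{\it J. Amer. Statist. Assoc.} 79, 853--862.
\item Leeb, H. and P\"otscher, B. M. (2005), Model selection and inference:
facts and fiction, {\it Econometric Theory} 21, 21--59.
\item Mikkelsen, F. R. and Hansen, N. R. (2018), Degrees of freedom for
piecewise Lipschitz estimators, {\it Ann. Inst. H. Poincar\'e Probab.
Statist.} 54, 819--841.
\item P\"otscher, B. M. (1991), Effects of model selection on inference,
{\it Econometric Theory} 7, 163--185.
\item Prasad, N. G. N. and Rao, J. N. K. (1990), The estimation of the mean
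squared error of small-area estimators, {\it J. Amer. Statist. Assoc.} 85,
163--171.
\item Tibshirani, R. J. and Rosset, S. (2019), Excess optimism: how biased
is the apparent error of an estimator tuned by SURE?
{\it J. Amer. Statist. Assoc.} 114, 697--712.
\item Zhang, P. (1992), Inference after variable selection in linear
regression models, {\it Biometrika} 79, 741--746.
\end{description}

\end{document}
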